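# Inferring causal directions for arbitrary mechanisms from generic location and scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

Identifiability theorems for cause-effect pairs usually restrict the mechanism $P_{Y|X}$, for instance to additive noise or to an invertible function. We prove a theorem that holds for *every* mechanism. The density of the cause is taken from a countable union of regular parametric families, such as all finite Gaussian mixtures. Only its location and scale are assumed to be generic. A single rule then recovers the causal direction from i.i.d. observations with probability one. There are three exceptions, all unavoidable: independent variables, bivariate Gaussians, and deterministic Möbius relations. For causes from a compact set, the rule has error bounds that are uniform over all mechanisms. No reference distribution is needed. The proof alternately moves the two marginals while keeping the respective conditional fixed, and shows that this can keep both marginals on finite-dimensional manifolds only in the three exceptional cases.

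*Keywords:* cause-effect pairs, independence of cause and mechanism, identifiability, statistical manifolds

## 1. Introduction

Suppose that one of two real variables $X$ and $Y$ causes the other, without confounding, and that we observe an i.i.d. sample from $P_{X,Y}$. The direction is known to be identifiable, up to exceptional cases, for linear non-Gaussian [1], additive noise [2], post-nonlinear [3] and location-scale noise models [4]. See [5] for a recent review. Each of these results prescribes the form of the mechanism.

The principle of independent mechanisms [6] suggests that no such form should be needed: it should suffice that $P_{\rm cause}$ has not been adjusted to $P_{\rm effect|cause}$. Information-geometric causal inference (IGCI) [7, 8] realizes this idea for deterministic invertible relations. It postulates an orthogonality condition relative to reference distributions and shows that the condition is then violated in the backward direction. Janzing et al. [8] point out three difficulties. The method does not extend to general noisy relations, it depends on the reference distributions, and it lacks a reliable confidence criterion.

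Later work has treated small noise [9]. For flexible Bayesian models, [10] gives conditions under which the two directions have different marginal likelihoods, with an error probability that may stay positive. Other general results require data from several environments [11, 12].

Closest to our approach is the idea of inserting a random group element between cause and mechanism. It appears in [8, Lemma 2 and Example 1]. Besserve et al. [13] developed it into a general framework and related it to the generic viewpoint assumption in vision [14]. For general groups these works obtain identities that hold on average. Preferring the direction whose marginal and conditional belong to simple families goes back to [15].

We show that a random shift and rescaling of the cause determine the direction with probability one, whatever the mechanism is. The mechanism may be discontinuous, deterministic or arbitrarily noisy. It may even be designed with full knowledge of the shape of the input distribution. To our knowledge, no earlier identifiability theorem for a single observational distribution covers all mechanisms. The price is an assumption on the cause: it must be described by finitely many parameters, although their number need not be known or bounded. We also show that this assumption cannot simply be dropped.

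| Section | Contents | Main reference |
|---|---|---|
| 3 | Generic location and scale, and limits of identifiability | Postulate 1, Examples 1–3 |
| 4 | Forward genericity implies backward non-genericity | Theorem 1 |
| 5 | Confidence levels that are uniform over all mechanisms | Theorem 2 |
| 5 | A universally consistent inference rule | Theorem 3 |
| Appendix A | Two lemmas on polynomials | Lemmas 10 and 11 |

Table 1: Overview of the results.

Section 5 uses only the statement of Theorem 1 and can be read before its proof.

## 2. Moving the input distribution

Let $G$ be the group of maps $g(x)=\sigma x+t$ with $\sigma>0$, and let $e$ be its identity. We identify $G$ with the half-plane of pairs $(t,\sigma)$, equipped with Lebesgue measure. The image of a density $p$ under $g$ is
$$(gp)(x)=\sigma^{-1}p\big((x-t)/\sigma\big).$$
A *mechanism* is any Markov kernel $K$ from $\mathbb R$ to $\mathbb R$. We write $p\otimes K$ for the joint distribution, $pK$ for the output distribution, and $K\varphi(x)=\int\varphi(y)K(dy|x)$.

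For a joint distribution $P$ we write $p=P_X$, $q=P_Y$, $K=P_{Y|X}$ and $L=P_{X|Y}$. If the respective marginal has a positive density, we define the *moves*
$$S_gP:=\frac{gp}{p}(x)\,P,\qquad T_hP:=\frac{hq}{q}(y)\,P\qquad(g,h\in G).$$
Thus $S_gP=gp\otimes K$ keeps the forward conditional, and $T_hP$ keeps the backward one. Both moves are group actions and preserve null sets. The other marginal responds by becoming
$$q_g:=(gp)K\qquad\text{and}\qquad p_h:=(hq)L,$$
respectively. These are the distributions $\overrightarrow P_Y$ and $\overleftarrow P_X$ of [8], with moved copies of the observed marginals in place of reference distributions.

It is instructive to see how inference can fail. The non-degenerate bivariate Gaussians form a five-dimensional manifold that is invariant under both moves. Suppose a rule answers $X\to Y$ at almost every point of each $S$-orbit. By Fubini's theorem it gives this answer for almost every Gaussian. It therefore cannot answer $Y\to X$ at almost every point of each $T$-orbit. Our task is to determine all obstructions of this kind.

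## 3. A genericity postulate

### 3.1. Admissible causes

**Definition 1 (admissible class).** A family $(r_\theta)_{\theta\in\Theta}$ of strictly positive densities on $\mathbb R$, with $\Theta\subseteq\mathbb R^d$ open, is *regular* if

- (a) $(\theta,x)\mapsto r_\theta(x)$ is real-analytic;
- (b) every parameter has a neighborhood $V$ with $\int\sup_V r_\theta\,\big(1+\sup_V|\nabla_\theta\log r_\theta|\big)\,dx<\infty$;
- (c) for every $\theta$, the map $g\mapsto gr_\theta$ from $G$ to $L^1(\mathbb R)$ is real-analytic.

A class $\mathcal C$ of densities is *admissible* if it is $G$-invariant and a countable union of regular families. A *compact part* of $\mathcal C$ is a finite union of subfamilies with compact parameter sets.

Condition (c) holds if, for some $\delta>0$, the density extends holomorphically to $\{|\mathrm{Im}\,z|<\delta(1+|\mathrm{Re}\,z|)\}$ and is $O((1+|z|)^{-1-\delta})$ there. The finite mixtures of Gaussian, of Student, or of logistic densities each form an admissible class. So do the densities whose logarithm is a polynomial, and so does any countable union of admissible classes.

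By (c), every $r\in\mathcal C$ has an integrable derivative. Hence $r$ is bounded and tends to zero at infinity. We fix an admissible class $\mathcal C$.

**Postulate 1 (generic location and scale).** If $X$ causes $Y$, then $P=gp\otimes K$, where $p\in\mathcal C$ and the mechanism $K$ are arbitrary, and $g$ is drawn afterwards from some distribution with a density on $G$. The same holds with the roles exchanged if $Y$ causes $X$.

Testing which marginal belongs to $\mathcal C$ does not solve the problem. For the class of Gaussian mixtures, take $K(\cdot|x)=\sum_{j\le k}w_j(x)\mathcal N(m_j,s^2)$ with measurable weights. Then the effect always belongs to $\mathcal C$, and it may have fewer components than the cause.

### 3.2. Limits of identifiability

**Definition 2 (exceptional distributions).** The set $\mathcal E$ consists of the product distributions on $\mathbb R^2$, the bivariate Gaussians, and the distributions concentrated on the graph of a Möbius map $y=(ax+b)/(cx+d)$ with $ad\ne bc$.

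For $p\in\mathcal C$, whether $gp\otimes K$ is exceptional does not depend on $g$. In each of the following examples, no measurable rule is almost surely correct in both directions.

**Example 1 (the exceptions are unavoidable).** Gaussians were treated in Section 2, and the same argument applies to the products $gp\otimes hq$. The Cauchy densities form one $G$-orbit, on which a Möbius map $f$ acts as a diffeomorphism. If $X$ is Cauchy and $Y=f(X)$, the $S$-orbit and the $T$-orbit therefore coincide and have the same null sets.

**Example 2 (scale and condition (c) are needed).** Consider the densities
$$P_{g,h}(x,y)=(gp)(x)\,(hp)(y)\,\big(1+\cos(x-y)\big).$$
As long as the Fourier transforms of $gp$ and $hp$ vanish at $1$, the marginals are $gp$ and $hp$. The two moves then simply change $g$ and $h$, and Fubini's theorem applies again.

For $p=\frac12\mathcal N(0,1)+\frac12\mathcal N(\pi,1)$ this works for all shifts, so a generic location alone is insufficient. Next let $p(x)\propto s(x)^4+s(x-1)^4$ with $s(x)=\sin(x/8)/x$. Then it works for all $g,h$ with scales above $1/2$, although the family $(gp)_{g\in G}$ satisfies (a) and (b).

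**Example 3 (finite dimension is needed).** Put $u(x)=1/(1+x^2)$ and $x=\tan(\omega/2)$. Define the random density
$$r\propto u\,\exp\sum_{k\ge1}e^{-\delta k}(\xi_k\cos k\omega+\xi_k'\sin k\omega)$$
with independent standard Gaussian coefficients. Almost surely, $r$ is analytic and satisfies (c). Let $\tilde r$ be an independent copy, let $g,h$ be independent and uniform on a compact neighborhood of $e$, and set
$$P(x,y)\propto(gr)(x)\,(h\tilde r)(y)\,\big(1+u(x)u(y)\big).$$

Here $K$ depends only on $h\tilde r$. Moreover, $P_X=gr^*$ with $r^*\propto r\,(1+\beta\,u\circ g)$ and $\beta=\int u\cdot h\tilde r\,dy$. The functions $\log(1+\beta\,u\circ g)$ are holomorphic in $\omega$ on a fixed strip. For small $\delta$ they lie, up to constants, in the Cameron–Martin space of the series. Given $(g,h\tilde r)$, the laws of $r^*$ and $r$ thus have the same null sets [16].

So the law of $P$ has the same null sets as that of the forward model $gr\otimes K$. By symmetry, it also has the same null sets as a backward model. Yet $P$ is never exceptional.

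## 4. Identifiability results

Let $\Omega$ be the compact space of probability measures on $[-\infty,\infty]^2$ with the weak topology. A Borel set $N\subseteq\Omega$ is *$X$-negligible* if $\{g:S_gP\in N\}$ is a null set for every $P\in\Omega$ with $P_X\in\mathcal C$. We define *$Y$-negligible* sets with $T_h$ in the same way. Under Postulate 1, an $X$-negligible set has probability zero whenever $X$ causes $Y$.

**Theorem 1 (violation of genericity in the backward direction).** *There are an $X$-negligible set $N_X$ and a $Y$-negligible set $N_Y$, depending only on $\mathcal C$, such that*
$$\Omega=N_X\cup N_Y\cup\mathcal E.$$
*In particular, let $p\in\mathcal C$ and let $K$ be any mechanism with $p\otimes K\notin\mathcal E$. Then $gp\otimes K\in N_Y\setminus N_X$ for almost every $g$.*

The proof occupies this section. We use two elementary facts repeatedly.

*Continuity of the moves.* For a compact part $\mathcal C_0$, the set $\{P\in\Omega:P_X\in\mathcal C_0\}$ is compact, and $S_gP$ is jointly continuous in $g$ and in $P$ from this set. Indeed, weak convergence $p_k\to p$ within $\mathcal C_0$ implies convergence in $L^1$ and locally uniformly. If also $g_k\to g$, the weights $g_kp_k/p_k$ converge locally uniformly and the densities $g_kp_k$ are tight.

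*Analytic continuation.* Let a function depend analytically on a parameter from a connected domain. If it lies in a fixed finite-dimensional space for a set of parameters of positive measure, then it does so for all parameters. This is because membership is expressed by linear relations between point values.

### 4.1. Reduction to local manifolds

A *chart* is a regular family $A=(r_\theta)$ on an open ball with two properties:

- $\theta=\lambda(r_\theta)$, where $\lambda(r)=(\int\lambda_ir\,dx)_i$ for some $\lambda_i\in C_c(\mathbb R)$;
- $r_\theta\le\bar r_A$ and $|\nabla_\theta\log r_\theta|\le M_A$ on the whole ball, with $\int\bar r_A(1+M_A)\,dx<\infty$.

Dimension zero is allowed. The tangent space $\mathcal T_r$ at $r=r_\theta$ is the span of the scores $\partial_{\theta_i}\log r_\theta$. It is a finite-dimensional space of analytic functions, which are integrable under every member of $A$.

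**Lemma 1 (covering by charts).** *$\mathcal C$ is a countable union of charts.*

Proof: We treat one regular family with connected $\Theta$, by induction on $d$. Let $k$ be the maximal dimension of $\mathrm{span}\{\partial_{\theta_i}r_\theta\}$. The case $k=0$ is trivial. Otherwise choose $\lambda_1,\dots,\lambda_k$ such that some $k\times k$ minor of the Jacobian of $\theta\mapsto\lambda(r_\theta)$ is not identically zero.

Near a point where the minor is nonzero, complete $\lambda(r_\theta)$ to analytic coordinates $(\lambda,\tau)$. By maximality of $k$, each $\partial_\tau r$ is a combination of the $\partial_{\lambda_i}r$. Applying $\lambda$ shows that the coefficients vanish. So $r$ does not depend on $\tau$, and the family is locally a chart.

At each zero of the minor, some derivative of the minor (possibly of order zero) vanishes and has nonzero gradient. The zeros are thus covered by countably many analytic hypersurfaces, to which the induction hypothesis applies. $\Box$

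**Lemma 2 (derivatives within a chart).** *Let $r,r_k\in A$ and $\varepsilon_k\downarrow0$, and suppose $(r_k-r)/\varepsilon_k\to s\,r$ in $L^1$. Then $s$ has a version in $\mathcal T_r$. The functions $\varepsilon_k^{-1}\log(r_k/r)$ converge to it pointwise and are bounded in absolute value by a constant times $M_A$.*

Proof: Applying $\lambda$ shows that the difference quotients of the parameters converge. The claims follow from the chain rule and the mean value theorem. $\Box$

Choose charts $A,B$ from Lemma 1, subsets $A_0\subseteq A$ and $B_0\subseteq B$ given by closed concentric balls of rational radius, and a set $U=U^{-1}$ from a countable base of connected open neighborhoods of $e$. There are countably many such choices. For each of them, let $Z_0$ be the set of all $P$ such that $P$, $S_gP$ and $T_gP$ have $X$-marginal in $A_0$ and $Y$-marginal in $B_0$ for all $g\in U$. Define recursively
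$$Z_{k+1}:=\{P\in Z_k:\ e\text{ is a density point of }\{g:S_gP\in Z_k\}\text{ and of }\{h:T_hP\in Z_k\}\}.$$
The set $Z_0$ is closed by continuity of the moves, and all $Z_k$ are Borel by Fubini's theorem.

**Lemma 3 (removing negligible sets).** *There are an $X$-negligible $N_X$ and a $Y$-negligible $N_Y$ such that every $P\notin N_X\cup N_Y$ lies in one of the sets $Z_4$.*

Proof: Let $Z$ run through all sets $Z_k$ and all sets $Z(A,B):=\{P:P_X\in A,\ P_Y\in B\}$. Let $\partial_XZ$ consist of those $P\in Z$ for which $e$ is not a density point of $\{g:S_gP\in Z\}$. By Lebesgue's density theorem, applied on each $S$-orbit, $\partial_XZ$ is $X$-negligible. Put
$$N_X:=\{P:P_X\notin\mathcal C\}\cup\bigcup_Z\partial_XZ,$$
and define $N_Y$ likewise.

Let $P\notin N_X\cup N_Y$. Then $P$ lies in some $Z(A,B)$, and $q_g\in B$ on a set with density point $e$. The map $g\mapsto q_g$ is analytic into $L^1$ by (c). Write $B=(r_\theta)$. For $\varphi\in C_c(\mathbb R)$, the function
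$$g\mapsto\int\varphi\,(q_g-r_{\lambda(q_g)})\,dy$$
is analytic on a fixed connected neighborhood of $e$ and vanishes on a subset of positive measure. Hence $q_g\in B$ on the whole neighborhood. The same argument applies to $gp$, $hq$ and $p_h$. So $P$ lies in some $Z_0$. Since $P$ avoids all $\partial_XZ_k$ and $\partial_YZ_k$, it lies in $Z_4$. $\Box$

It remains to show $Z_4\subseteq\mathcal E$.

### 4.2. The commutator of the two moves

For $P\in Z_0$ and $g\in U$, the location and scale scores of $q_g$ are
$$v_g^1:=-(\log q_g)',\qquad v_g^2:=y\,v_g^1-1.$$
They are jointly analytic in $(g,y)$. Put $w_g^j:=Kv_g^j$. For $P\in Z_2$, the set
$$\Gamma:=\{g\in U:S_gP\in Z_1\}$$
contains $e$ and has $e$ as a density point.

**Lemma 4 (tangency conditions).** *Let $P\in Z_2$, $g\in\Gamma$ and $j\in\{1,2\}$. Write $v=v_g^j$ and $w=w_g^j$. Then $v\in\mathcal T_{q_g}$, $w\in\mathcal T_{gp}$, and*
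$$w\circ g\in\mathcal T_p,\tag{1}$$
$$v-LKv\in\mathcal T_q+L\mathcal T_p.\tag{2}$$

Proof: Since $S_gP\in Z_1$, there are $h_k\in G$ and $\varepsilon_k\downarrow0$ such that $T_{h_k}S_gP\in Z_0$ and $(h_k-e)/\varepsilon_k$ tends to the $j$th unit vector. Let $\tilde p_k$ be the $X$-marginal of $T_{h_k}S_gP$. We have, in $L^1$,
$$\frac{h_kq_g-q_g}{\varepsilon_k}\to v\,q_g,\qquad
\frac{\tilde p_k-gp}{\varepsilon_k}\to w\cdot gp,\qquad
\frac{g^{-1}\tilde p_k-p}{\varepsilon_k}\to(w\circ g)\,p.$$
The first limit follows from (c). The second follows by applying the backward conditional of $S_gP$, and the third by applying $g^{-1}$.

Because $g^{-1}\in U$, the distribution $P_k:=S_{g^{-1}}T_{h_k}S_gP$ has marginals in $A$ and $B$. Its $X$-marginal is $g^{-1}\tilde p_k$. Lemma 2 thus applies to all three limits and proves every claim except (2).

Write $P_k=e^{\varepsilon_kH_k}P$, where
$$\varepsilon_kH_k=\log\frac{h_kq_g}{q_g}(y)-\log\frac{\tilde p_k}{gp}(x)+\log\frac{g^{-1}\tilde p_k}{p}(x).$$
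By Lemma 2,
$$H_k\to H:=v(y)-w(x)+w(g(x))\qquad\text{and}\qquad|H_k|\le M:=C\,(M_A(x)+M_B(y)).$$
Scheffé's lemma gives $P_k\to P$ in total variation. The marginals of $P_k$ are bounded by $\bar r_A$ and $\bar r_B$, so $\int M\,dP_k\to\int M\,dP$. Moreover,
$$|e^{\varepsilon_kH_k}-1|/\varepsilon_k\le M\,(1+e^{\varepsilon_kH_k}).$$
The generalized dominated convergence theorem now yields $(e^{\varepsilon_kH_k}-1)/\varepsilon_k\to H$ in $L^1(P)$. Passing to $Y$-marginals and using Lemma 2 once more, we obtain
$$\mathbb E[H|Y]=v-Lw+L(w\circ g)\in\mathcal T_q.$$
Together with (1), this is (2). $\Box$

### 4.3. Deterministic invertible relations

Call $P$ *bijective* if each variable is almost surely a measurable function of the other.

**Lemma 5 (bijective case).** *A bijective $P\in Z_2$ is concentrated on the graph of a Möbius map.*

Proof: Let $Y=f(X)$, so that $w_g^j=v_g^j\circ f$ almost everywhere. The nonzero analytic function $v_e^1$ has only countably many zeros, and $Y$ has a density. Hence $f=(w_e^2+1)/w_e^1$ almost everywhere, and we may take $f$ to be a quotient of analytic functions.

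Choose an open interval $I$ on which $f$ is analytic and $f'\ne0$. Since $f$ is injective outside a null set, $q_g(f)\,|f'|=gp$ on $I$. With $c_1:=1/f'$ and $c_2:=f/f'$, differentiation gives $w_g^j=-(c_j\cdot gp)'/gp$. On a smaller interval, and for $g\in\Gamma$ near $e$, this reads
$$w_g^j\circ g=-\frac{\big(p\cdot(c_j\circ g)\big)'}{\sigma p}.$$
By (1), these functions $c_j\circ g$ lie in a finite-dimensional space. By analytic continuation, this holds for all $g$ near $e$.

Differentiating in $t$ and in $\sigma$ shows that the space contains all $c_j^{(k)}$ and all $x^kc_j^{(k)}$. The first fact makes $c_j$ an exponential polynomial. The second excludes nonzero exponents. Thus $c_1,c_2$ are polynomials, and $f=c_2/c_1$ is rational on an interval, hence everywhere. By symmetry $f$ has a rational inverse, so it has degree one. $\Box$

### 4.4. All other relations

**Lemma 6 (polynomial response).** *If $P\in Z_4$ is not bijective, there is an $n$ such that*
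$$\log(q_g/q)\ \text{ and }\ \log(p_h/p)\ \text{ are a.e. polynomials of degree}\le n\ \text{ for all }g,h\in G.\tag{3}$$

Proof: We prove three implications for a general $P$. Each has a mirror image with $X$ and $Y$ exchanged.

*(i) If $P\in Z_2$ and $Y$ is not a function of $X$, then $V:=\mathrm{span}\{v_g^1:g\in\Gamma\}$ is finite-dimensional.*

By (2), the linear map
$$\varphi\mapsto\big((1-LK)\varphi,\ (1-LK)(y\varphi)\big)$$
on $V$ has finite-dimensional range. We show that it is injective. For integrable $\psi$, the equation $\psi=LK\psi$ forces $\psi(Y)=K\psi(X)$ almost surely, by the equality case of Jensen's inequality for $\sqrt{1+s^2}$. So for $\varphi$ in the kernel, both $\varphi(Y)$ and $Y\varphi(Y)$ are functions of $X$. If $\varphi\ne0$, then $\varphi(Y)\ne0$ almost surely by analyticity, and $Y$ would be a function of $X$.

*(ii) If $P\in Z_2$ and $V$ is finite-dimensional, then $w_e^1$ and $w_e^2$ are polynomials.*

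The functions $v_g^2$ with $g\in\Gamma$ also have a finite-dimensional span. Fix $j$. By analytic continuation, $v_g^j=\sum_ic_i(g)v^j_{g_i}$ for all $g\in U$, with finitely many $g_i\in\Gamma$ and analytic coefficients $c_i$. Thus $g\mapsto w_g^j=\sum_ic_i(g)w^j_{g_i}$ is an analytic map into a finite-dimensional space of analytic functions. Condition (1) extends from $\Gamma$ to $U$. Lemma 10 in Appendix A gives the claim.

*(iii) If the conclusion of (ii) holds for $T_hP$ for a set of $h$ of positive measure, then the part of (3) concerning $p_h$ holds.*

The functions $w_e^j$ belonging to $T_hP$ are the logarithmic derivatives of $h'\mapsto p_{h'h}$ at $e$. So for some $n$ and a set of $h$ of positive measure, both components of $\nabla_hp_h/p_h$ are polynomials in $x$ of degree at most $n$.

The local $L^1$-valued power series of $h\mapsto p_h$ converge absolutely for almost every $x$. Hence there is a version for which $h\mapsto p_h(x)$ is analytic on $G$ for almost every $x$. This version is strictly positive. To see this, apply Fatou's lemma to $p_h(x)=p(x)K(hq/q)(x)$ along a countable dense set of $h$.

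For almost every $(x_0,\dots,x_{n+1})$, the divided difference of $\log(p_h/p)$ at these points is therefore analytic in $h$. Its gradient vanishes on a set of positive measure, and its value at $h=e$ is zero. So it vanishes identically, which proves (iii).

Now let $P\in Z_4$, and assume without loss of generality that $Y$ is not a function of $X$. The moves preserve this property. By (i)–(iii), the assertion on $p_h$ holds for $P$ and also for every $S_gP\in Z_3$. For each such $S_gP$, the corresponding scores $-(\log p_h)'$ thus span a finite-dimensional space, and the mirror image of (ii) applies. These $g$ have positive measure. The mirror image of (iii) gives the assertion on $q_g$. $\Box$

Statement (3) holds for all of $G$. We can therefore let the scale of the input tend to zero or to infinity.

**Lemma 7 (two types of conditionals).** *Let $p,q\in\mathcal C$ and assume (3). Then either $P$ has a density $p(x)q(y)e^{R(x,y)}$ with a polynomial $R$, or almost all $K(\cdot|x)$ and $L(\cdot|y)$ have finite support.*

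Proof: For $\varphi\in C_c(\mathbb R)$ and $g=(t,\sigma)$ we have $\int\varphi\,q_g\,dy=\int K\varphi(t+\sigma z)p(z)\,dz$. As $\sigma\to0$, this tends to $K\varphi(t)$ in $L^1_{\rm loc}(dt)$. Along a suitable sequence of scales, $q_g$ thus tends weakly to $K(\cdot|t)$ for almost every $t$.

Write these densities as $qe^{\eta_k}$ with $\deg\eta_k\le n$. If a subsequence of the $\eta_k$ has bounded coefficients, the limit has the form $qe^\eta$ with $\deg\eta\le n$. Otherwise a subsequence of $\eta_k/\|\eta_k\|$ tends to a nonzero polynomial. This polynomial is non-positive because the total mass is one, and the limit measure is supported on its zeros. The same alternative holds for $L$.

Suppose the first case has positive probability, say for $K$. Then almost every $L(\cdot|y)$ has a nonzero absolutely continuous part, and is therefore of the first type. So $P$ has a positive density $pqe^R$, and almost every $K(\cdot|x)$ is of the first type too. Thus $R$ is almost everywhere a polynomial of degree at most $n$ in each variable separately. By Lagrange interpolation, it agrees almost everywhere with a polynomial. $\Box$

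**Lemma 8 (finitely many branches).** *In the second case of Lemma 7, $P$ is bijective.*

Proof: Let $x_i$ be the atoms of $L(\cdot|y)$ and $\kappa_i:=L(\{x_i\}|y)/p(x_i)$. Writing $(gp)(x)=a\,p(ax+b)$, we have
$$\frac{q_g(y)}{q(y)}=a\,F_y(a,b),\qquad F_y(a,b):=\sum_i\kappa_i\,p(ax_i+b).$$
By (3) and continuity in $(a,b)$, there is a Borel set $\mathcal Y$ of full measure such that
$$\log F_y=\sum_{j=0}^n\pi_j(y)\log F_{y_j}\qquad(y\in\mathcal Y,\ a>0,\ b\in\mathbb R).\tag{4}$$
Here the $\pi_j$ are the Lagrange polynomials of fixed nodes $y_j\in\mathcal Y$.

We first show that $\ell:=\log p$ is entire. Let $E_m$ be the set of points $x$ with the following property: $x$ is an atom of some $L(\cdot|y)$ with $y\in\mathcal Y$, the other atoms have distance at least $1/m$ from $x$, and their weights $\kappa_i$ sum to at most $m$ times the weight of $x$. These sets are projections of Borel sets, hence Lebesgue measurable. Their union has full measure, so some $E_m$ has a density point.

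Given $s_1,\dots,s_{n+3}\in\mathbb R$, we can therefore find, for all large $a$, a point $x_a$ with $x_a+s_k/a\in E_m$ for all $k$. Let $y^{(k)}$ and $\kappa^{(k)}$ be the corresponding values and weights. Since $p$ vanishes at infinity,
$$\log F_{y^{(k)}}(a,z-ax_a)-\log\kappa^{(k)}\longrightarrow\ell(z+s_k)\qquad(a\to\infty).$$
By (4), the $n+3$ functions of $z$ on the left are linearly dependent, and so are their limits. The translates of $\ell$ thus span a finite-dimensional space. This space contains all derivatives of $\ell$, so $\ell$ is an exponential polynomial.

Fix $b$ with $\ell'(b)\ell''(b)\ne0$, and regard $F_y$ as an entire function of $a$. Taking logarithmic derivatives and residues in (4) shows that the order of $F_y$ at any complex point is a polynomial in $y$. This polynomial is integer-valued on $\mathcal Y$, hence constant. For any $y,y'\in\mathcal Y$ we thus have $F_y=e^HF_{y'}$ with $H$ entire.

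Suppose $L(\cdot|y)$ has two atoms $x_1\ne x_2$. Choose $y'$ such that neither is an atom of $L(\cdot|y')$. Borel's theorem [17, Ch. VII] states that if $\sum c_ie^{f_i}=0$ with finitely many entire $f_i$ and constants $c_i\ne0$, then each $f_i$ differs from another $f_j$ by a constant. Apply it to $F_y-e^HF_{y'}=0$. Two exponents belonging to $F_y$ cannot be paired, since $\ell'(b)\ne0$. So there are atoms $x_1',x_2'$ of $L(\cdot|y')$ with
$$\ell(ax_i+b)-\ell(ax_i'+b)=H(a)+\text{const}\qquad(i=1,2).$$
The first two derivatives at $a=0$ show that $x_i-x_i'\ne0$ and $x_i^2-x_i'^2$ do not depend on $i$. This gives $x_1=x_2$, a contradiction. So $X$ is a function of $Y$, and by symmetry $P$ is bijective. $\Box$

**Lemma 9 (polynomial interaction).** *In the first case of Lemma 7, $P$ is a product or a Gaussian.*

Proof: Assume that $P$ is not a product. Then $R$ has degree $m\ge1$ in $x$, with leading coefficient $\rho(y)$. Letting $x\to\pm\infty$ in $\int q\,e^R\,dy=1$, Fatou's lemma shows that $m$ is even and $\rho\le0$.

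By (3), $\log\int p(ax)e^{R(x,y)}dx$ is almost everywhere a polynomial in $y$ of degree at most $n$, for each $a>0$. Let $a\to0$. Since $p$ is bounded, dominated convergence gives a polynomial $z$ with
$$\int e^{R(x,y)}dx=e^{z(y)}.$$
By continuity, this holds wherever $\rho(y)\ne0$. Lemma 11, applied to $R-z$, and the same argument with the variables exchanged yield
$$R=F(x-\phi(y))+z(y)=\tilde F(y-\psi(x))+\tilde z(x).\tag{5}$$
All these functions are polynomials, and the degrees $m,\tilde m$ of $F,\tilde F$ are at least two. Neither $\phi$ nor $\psi$ is constant, since $P$ is not a product.

The mixed derivative of (5) gives
$$F''(x-\phi(y))\,\phi'(y)=\tilde F''(y-\psi(x))\,\psi'(x).\tag{6}$$
Comparing degrees in $x$ and in $y$, we get $m-1=(\tilde m-1)\deg\psi$ and $\tilde m-1=(m-1)\deg\phi$. Hence $\phi$ and $\psi$ are affine and $m=\tilde m$. The normalization $\int p\,e^R\,dx=1$ reads
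$$e^{-z(y)}=\int p(x)\,e^{F(x-\phi(y))}dx,\tag{7}$$
so $e^{-z}$ is integrable.

Suppose $m>2$. Then (6) forces the linear parts of $x-\phi(y)$ and $y-\psi(x)$ to be proportional. By (5), $\tilde z(x)-z(y)$ is a polynomial in $x-\phi(y)$. Its mixed derivative vanishes, so $z$ is affine. This contradicts the integrability of $e^{-z}$.

Thus $m=\tilde m=2$, and $z$ and $R$ are quadratic. By (7), the convolution of $p$ with a Gaussian is Gaussian. Taking Fourier transforms shows that $p$ is Gaussian. The same holds for $q$, so $P$ is Gaussian. $\Box$

Proof of Theorem 1: Let $P\in Z_4$. If $P$ is bijective, Lemma 5 gives $P\in\mathcal E$. Otherwise (3) holds by Lemma 6. Lemma 8 excludes the second case of Lemma 7, and Lemma 9 gives $P\in\mathcal E$. The theorem now follows from Lemma 3. $\Box$

## 5. Inference method

The sets $N_X$ and $N_Y$ refer to exact properties of $P$. Nevertheless, they lead to tests based on finite samples. We use the classical minimax approach to testing convex hypotheses due to Le Cam and Kraft [18].

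Metrize $\Omega$ by $d(P,Q):=\sum_j2^{-j}|\int f_j\,d(P-Q)|$, where $(f_j)$ is dense in the unit ball of continuous functions on $[-\infty,\infty]^2$. Let $\hat P_n$ be the empirical distribution of the first $n$ observations. Hoeffding's inequality gives, for every $\eta>0$,
$$\sup_{P\in\Omega}\ \Pr\Big(\sup_{n\ge N}d(\hat P_n,P)>\eta\Big)\longrightarrow0\qquad(N\to\infty).\tag{8}$$

**Inference rule.** Given $\varepsilon>0$ and a continuous score $\Phi:\Omega\to[0,1]$, make no decision if $d(\hat P_n,\mathcal E)<2\varepsilon$. Otherwise infer $X\to Y$ if $\Phi(\hat P_n)>1/2$, and $Y\to X$ if not.

### 5.1. Confidence levels

**Theorem 2 (error bounds uniform over all mechanisms).** *Let $\mathcal C_0$ be a compact part of $\mathcal C$, let $G_0\subset G$ be compact, and let $\alpha,\varepsilon>0$. There are a score $\Phi$ and a sample size $N$ with the following property.*

*Take any $p\in\mathcal C_0$ and any mechanism $K$. For all $g\in G_0$ outside a set of measure at most $\alpha$, sample from $P=gp\otimes K$. With probability at least $1-\alpha$, for all $n\ge N$ the rule*

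1. *does not infer $Y\to X$;*
2. *infers $X\to Y$ if $d(P,\mathcal E)\ge3\varepsilon$;*
3. *makes no decision if $d(P,\mathcal E)<\varepsilon$.*

*The same $\Phi$ and $N$ give the corresponding guarantees when $Y$ is the cause.*

In particular, if $g$ has a density on $G_0$ bounded by $b$, a wrong arrow has probability at most $(b+1)\alpha$, whatever the mechanism is.

Proof: Let $\Omega_\varepsilon:=\{P:d(P,\mathcal E)\ge\varepsilon\}$. For a probability measure $\pi$ on the compact set $\{P\in\Omega:P_X\in\mathcal C_0\}$, define a finite measure on $\Omega$ by
$$m_\pi:=\int\!\!\int_{G_0}\delta_{S_gP}\,dg\,\pi(dP).$$
Let $\mathcal M_X$ be the set of non-negative measures $\mu$ on $\Omega_\varepsilon$ with $\mu\le m_\pi$ for some $\pi$. By continuity of the moves, $\pi\mapsto m_\pi$ is affine and weakly continuous. Hence $\mathcal M_X$ is convex and weakly compact. Define $\mathcal M_Y$ likewise.

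Every $\mu\in\mathcal M_X$ vanishes on $N_X$, and every $\nu\in\mathcal M_Y$ vanishes on $N_Y$. By Theorem 1 these two sets cover $\Omega_\varepsilon$, so $\mu$ and $\nu$ are mutually singular. Continuous functions are dense in $L^1(\mu+\nu)$. Therefore
$$J(\Phi,\mu,\nu):=\int(1-\Phi)\,d\mu+\int\Phi\,d\nu$$
has infimum zero over continuous $\Phi:\Omega\to[0,1]$, for each pair $(\mu,\nu)$.

The function $J$ is affine and continuous in $\Phi$ and in $(\mu,\nu)$. Both domains are convex, and the second is compact. Under these conditions Sion's theorem [19] allows infimum and supremum to be exchanged. So one score $\Phi$ satisfies $J\le\alpha/4$ for all $(\mu,\nu)$.

Take for $\pi$ the point mass at $p\otimes K$, and for $\mu$ the restriction of $m_\pi$ to $\Omega_\varepsilon$. By Markov's inequality, the set
$$\{g\in G_0:\ gp\otimes K\in\Omega_\varepsilon,\ \Phi(gp\otimes K)<3/4\}$$
has measure at most $\alpha$. Let $g$ lie outside it.

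Choose $\eta<\varepsilon$ such that $\Phi$ changes by less than $1/4$ over distances up to $\eta$. Choose $N$ such that the probability in (8) is at most $\alpha$. Suppose $d(\hat P_n,P)\le\eta$. If $P\notin\Omega_\varepsilon$, the rule makes no decision. If $P\in\Omega_\varepsilon$, then $\Phi(\hat P_n)>1/2$. If $d(P,\mathcal E)\ge3\varepsilon$, the rule does decide. This proves the three claims. The backward direction follows in the same way from the second term of $J$. $\Box$

### 5.2. Universal consistency

We now combine these tests into a procedure that errs only finitely often, in the spirit of [20].

**Theorem 3 (one rule for all mechanisms).** *There is a sequence of decision rules, depending only on $\mathcal C$, with the following property. Let $p\in\mathcal C$ and let $K$ be any mechanism. For almost every $g\in G$ and almost every i.i.d. sequence from $gp\otimes K$, the rules eventually always infer $X\to Y$ if $p\otimes K\notin\mathcal E$, and eventually never decide if $p\otimes K\in\mathcal E$. The same holds with $X$ and $Y$ exchanged.*

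Proof: We first check that $P=gp\otimes K\notin\mathcal E$ implies $d(P,\mathcal E)>0$. Weak limits on $\mathbb R^2$ of products are products, and weak limits of Gaussians are (possibly degenerate) Gaussians. A limit of distributions on Möbius graphs is concentrated on a curve $y(cx+d)=ax+b$ with $(a,b,c,d)\ne0$, as one sees by normalizing the coefficients. If $ad\ne bc$, this is a Möbius graph. Otherwise it consists of at most one horizontal and one vertical line. Since $X$ has no atoms, $Y$ is then constant and the limit is a product.

Choose increasing compact parts $\mathcal C_k$ and increasing compact sets $G_k$ that exhaust $\mathcal C$ and $G$. Apply Theorem 2 with $\alpha_k=\varepsilon_k=2^{-k}$, taking the sample sizes $N_k$ strictly increasing. Use the $k$th rule for $N_k\le n<N_{k+1}$.

Fix $p$ and $K$. By the Borel–Cantelli lemma, almost every $g$ lies in only finitely many of the excluded sets. For such $g$, a second application shows that the three conclusions of Theorem 2 almost surely hold for all large $k$. Since $\varepsilon_k\to0$, the claim follows. $\Box$

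## 6. Discussion

For finitely parametrized causes, two generic real numbers suffice to turn the independence of cause and mechanism into an identifiability theorem. This settles, in principle and within this model, the three difficulties of IGCI named in the introduction. Arbitrary noise is covered, no reference distribution is chosen, and the error bounds hold uniformly over mechanisms. Prior knowledge enters through $\mathcal C$, and enlarging $\mathcal C$ to any admissible class preserves consistency.

The results describe what is possible rather than a practical algorithm. The score $\Phi$ comes from a minimax theorem, and we have no bound on the required sample size. The variables are real-valued, the cause has full support, and confounding is excluded. The theorems also do not subsume additive noise identifiability, which allows nonparametric causes. Example 3 shows that under Postulate 1, cause and mechanism cannot both be left unrestricted.

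## Appendix A. Two lemmas on polynomials

The first lemma is a variant of Levi-Civita's classical result that a function whose translates span a finite-dimensional space is an exponential polynomial.

**Lemma 10 (moving between finite-dimensional spaces).** *Let $W,W'$ be finite-dimensional spaces of analytic functions on $\mathbb R$. Let $g\mapsto w_g\in W$ be analytic near $e$, with $w_g\circ g\in W'$. Then $w_e$ is a polynomial.*

Proof: Fix $\sigma$ near $1$ and write $w_t$ for $w_{(t,\sigma)}$. The functions $w_t(\cdot+t)$ lie in a fixed finite-dimensional space, and so do their $t$-derivatives. With $D=d/dx$, the functions $(\partial_t+D)^kw_t$, $k\ge0$, are thus linearly dependent for each $t$.

Consider the $\mathbb R[D]$-module generated by $W$. Its torsion elements are the exponential polynomials in it, and the quotient by them is free of finite rank. The class of $w_t$ in the quotient is a vector of polynomials in $D$ of bounded degree, with coefficients analytic in $t$.

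Suppose this class is not identically zero, and choose $t$ where its degree takes the maximal value $\nu$. All $t$-derivatives of the class have degree at most $\nu$. So $(\partial_t+D)^kw_t$ has degree exactly $\nu+k$, which contradicts linear dependence. Hence every $w_g$ with $g$ near $e$ is an exponential polynomial.

Only finitely many exponents occur in the exponential polynomials contained in $W$ or $W'$. An exponent $\zeta$ of $w_g$ gives the exponent $\sigma\zeta$ of $w_g\circ g$. So for all but finitely many $\sigma$, only $\zeta=0$ occurs and $w_g$ is a polynomial. The polynomials in $W$ form a closed subspace, and we let $g\to e$. $\Box$

**Lemma 11 (constant normalization).** *Let $R(x,y)$ be a polynomial of even degree $m\ge2$ in $x$, whose leading coefficient $\rho(y)$ is negative for large $y$. If $\int e^{R(x,y)}dx=1$ for all large $y$, then $R(x,y)=F(x-\phi(y))$ for polynomials $F$ and $\phi$.*

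Proof: All bounds refer to $y\to+\infty$, where $|\rho(y)|\ge c>0$. Let $R^*(y):=\max_xR(x,y)$. Factoring $R^*-R$ over $\mathbb C$ shows that any $x$ with $R^*-R\le s$ lies within $(s/c)^{1/m}$ of one of the $m$ roots. Hence
$$\big|\{x:R(x,y)\ge R^*(y)-s\}\big|\le Cs^{1/m}.\tag{A.1}$$
This gives $1\le C'e^{R^*}$, so $R^*$ is bounded below.

The maximizers grow at most polynomially in $y$, and so does $\partial_xR$ within distance one of them. Thus $R\ge R^*-1$ on an interval of length $y^{-A}$ for some $A$. It follows that $R^*\le1+A\log y$. The function $R^*$ is semialgebraic. At infinity, such a function is either bounded or grows in absolute value like a positive power of $y$ [21]. So $R^*$ is bounded.

By (A.1), there is a fixed $s$ such that $\{R\ge R^*-s\}$ carries at least half of the integral. This set consists of at most $m$ intervals, and its measure is bounded below. So $R$ is uniformly bounded on an interval of fixed length, with center $x(y)$. Consequently, the coefficients of $u\mapsto R(x(y)+u,y)$ are bounded.

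In particular, the polynomial $\rho$ is bounded and hence constant. Let $\rho_1(y)$ be the coefficient of $x^{m-1}$ in $R$, and put $\phi:=-\rho_1/(m\rho)$. The coefficient of $u^{m-1}$ above equals $m\rho\,(x(y)-\phi(y))$, so $x(y)-\phi(y)$ is bounded. The coefficients of $u\mapsto R(\phi(y)+u,y)$ are therefore bounded polynomials in $y$, that is, constants. $\Box$
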